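# Regularization by Denoising: The Price of Lipschitz Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reehorst and Schniter showed that practical image denoisers have non-symmetric Jacobians, so that no explicit regularizer reproduces them. Their convergence theorem for regularization by denoising (RED) assumes a Lipschitz bound instead. We determine what these two properties, an explicit regularizer and a Lipschitz bound, cost in accuracy under white Gaussian noise.

Let $L>1$ and $\theta=1-1/L$. For every measurable denoiser, there is an $L$-Lipschitz denoiser with an explicit weakly convex regularizer whose mean-squared error (MSE) at noise variance $\nu$ is, on every image, at most that of the original at variance $\nu/\theta^2$. No constant depends on the dimension. The factor $\theta^2$ is exact: the best $L$-Lipschitz denoisers, symmetric or not, have $\theta^2$ times the Bayes noise threshold for every sequence of priors with finite second moments. At equal noise levels, every $L$-Lipschitz denoiser is matched within a factor $(1-L/L')^{-2}$ by an $L'$-Lipschitz one with an explicit regularizer, for any $L'>L$.

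Finally, for every injective forward matrix and $0<\epsilon\le1$, any recovery method can be replaced by one with Lipschitz constant $8/(\epsilon\sigma_{\min})$, at the cost of a factor $1+\epsilon$ in noise variance. This constant is optimal within a factor of four. We make no claim that the constructions are computationally efficient.

## I. Introduction

Many imaging systems deliver data
$$y=Ax+\sqrt{\nu}\,z,\qquad z\sim\mathcal N(0,I),\tag{1}$$
from which an image $x\in\mathbb R^N$ must be estimated, given the matrix $A\in\mathbb R^{M\times N}$ and the noise variance $\nu>0$. Plug-and-play (PnP) methods [1] and regularization by denoising (RED) [2] do this by repeatedly calling an image denoiser $f:\mathbb R^N\to\mathbb R^N$.

Reehorst and Schniter [3] identified two properties of $f$ that make RED tractable. The first is *Jacobian symmetry*, without which no regularizer $\rho$ obeys the RED gradient rule $\nabla\rho(x)=x-f(x)$. They found that non-local means, BM3D, TNRD, and DnCNN all lack it. The second is *non-expansiveness*, under which they proved that their proximal-gradient RED algorithm converges. Later work has imposed symmetry, Lipschitz bounds, or both during training [4]–[8]. Experience suggests that a Lipschitz constant of one is expensive and that somewhat larger constants are much cheaper [6], [7].

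This raises the following question.

> *How much accuracy must be given up to obtain a denoiser that has an explicit regularizer and Lipschitz constant $L$?*

The minimum mean-squared error (MMSE) denoiser does not settle it. That denoiser has an explicit regularizer, but its Lipschitz constant can grow with the number of pixels. For the uniform prior on $\{x_0,-x_0\}$, the constant is $\|x_0\|^2/\nu$. One might therefore expect any fixed $L$ to become ruinous in high dimension.

We show that the cost is a loss in signal-to-noise ratio (SNR) that depends only on $L$. Put $\theta=1-1/L$, and let $R_L(\nu)$ be the smallest MSE among $L$-Lipschitz denoisers. For every $L>1$, every dimension, and every prior with finite second moment,
$$\sup_{\theta<t\le1}\Big(\frac{t-\theta}{1-\theta}\Big)^2\,\mathsf{mmse}\Big(\frac{\nu}{t^2}\Big)\ \le\ R_L(\nu)\ \le\ \mathsf{mmse}\Big(\frac{\nu}{\theta^2}\Big).\tag{2}$$
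The upper bound is met by a denoiser with an explicit regularizer. The SNR loss is $20\log_{10}\frac{L}{L-1}$ dB, which is about 6 dB at $L=2$ and 0.9 dB at $L=10$. At $L=1$, no finite loss suffices for all priors.

Both halves of (2) come from the RED equilibrium equation studied in [3, Sec. VI]. With a positive weight, that equation turns a stable denoiser into one that tolerates more noise. With a negative weight, it turns an MMSE denoiser into a stable one. Both halves also have versions that hold image by image, without a prior.

We then treat general $A$ in (1). Here a second construction is needed, because applying (2) to the data can lose the squared condition number of $A$. For injective $A$, we show that any recovery method can be made as stable as the pseudo-inverse, up to a factor $8/\epsilon$, in exchange for a factor $1+\epsilon$ in SNR.

Section II fixes notation and recalls known facts. Section III constructs the stable regularizers. Section IV proves the converse and draws consequences for Jacobian symmetry and score matching. Section V treats general inverse problems, and Section VI concludes.

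## II. Background

### A. Denoisers and Their Errors

A denoiser is any Borel map $f:\mathbb R^N\to\mathbb R^N$. Its MSE on the image $x$ is
$$\mathcal E_f(x;\nu)\triangleq\mathbb E\|f(x+\sqrt\nu z)-x\|^2 .$$
Vector norms are Euclidean, and matrix norms are operator norms.

A prior $\pi$ is a probability distribution on $\mathbb R^N$ with finite second moment. Its MMSE denoiser is $f_{\mathsf{mmse},\nu}(r)=\mathbb E[x\mid x+\sqrt\nu z=r]$. The average error of this denoiser, $\mathsf{mmse}(\nu)$, is non-decreasing in $\nu$.

### B. RED and Explicit Regularization

The RED algorithms seek a solution of
$$\tfrac1\nu A^\top(A\hat x-y)+\lambda\big(\hat x-f(\hat x)\big)=0 .\tag{3}$$
We will work with the class
$$\mathcal P_L\triangleq\{\nabla\Phi:\ \Phi\text{ is convex and differentiable, and }\nabla\Phi\text{ is }L\text{-Lipschitz}\}.$$
Its members are called cocoercive conservative denoisers in [8]. For $L\ge1$, each $f=\nabla\Phi\in\mathcal P_L$ has an explicit regularizer in both of the usual senses.

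1. *RED sense.* The function $\rho=\frac12\|\cdot\|^2-\Phi$ satisfies $\nabla\rho(x)=x-f(x)$, and $\rho+\frac{L-1}{2}\|\cdot\|^2$ is convex.
2. *PnP sense.* With $\varphi=\Phi^*-\frac12\|\cdot\|^2$, we have $f(r)=\arg\min_x\{\frac12\|x-r\|^2+\varphi(x)\}$. Since the conjugate $\Phi^*$ is $1/L$-strongly convex, $\varphi+\frac\theta2\|\cdot\|^2$ is convex.

Given a prior, let $R_L(\nu)$ and $R_L^{\sf reg}(\nu)$ be the infima of $\int\mathcal E_f(x;\nu)\,\pi(dx)$ over all $L$-Lipschitz denoisers and over $\mathcal P_L$, respectively. Clearly $R_L\le R^{\sf reg}_L$.

### C. Tweedie Regularization

Up to an additive constant, the Tweedie regularizer of [3] is
$$\rho_{\sf TR}(v;\nu)\triangleq-\nu\ln\int e^{-\|v-x\|^2/(2\nu)}\,\pi(dx)\ \ge0 .$$
The function
$$\tfrac12\|v\|^2-\rho_{\sf TR}(v;\nu)=\nu\ln\int e^{(v^\top x-\|x\|^2/2)/\nu}\,\pi(dx)\tag{4}$$
is a log-Laplace transform that is finite everywhere. It is therefore smooth and convex. Its gradient is $f_{\mathsf{mmse},\nu}(v)$.

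### D. Moreau Envelopes

For a differentiable convex $\Psi:\mathbb R^n\to\mathbb R$ and $L>0$, set
$$\Phi(r)\triangleq\min_u\Big\{\Psi(u)+\frac L2\|r-u\|^2\Big\},\tag{5}$$
and let $T(r)$ denote the minimizer. We use three standard facts [9]:

- $T$ is non-expansive.
- $T(r)=u$ if and only if $r=u+\nabla\Psi(u)/L$.
- $\nabla\Phi(r)=L(r-T(r))$, and this map belongs to $\mathcal P_L$.

We also use the fact that every $f=\nabla\Phi\in\mathcal P_L$ satisfies
$$\Phi(r')-\Phi(r)-f(r)^\top(r'-r)\ge\tfrac1{2L}\|f(r')-f(r)\|^2 .\tag{6}$$
Adding (6) to its copy with $r$ and $r'$ exchanged shows that $\frac2Lf-I$ is non-expansive.

## III. Stable Explicit Regularization

Throughout this section, $L>1$, $\theta=1-1/L$, and $\nu'\triangleq\nu/\theta^2$.

### A. Preliminaries

The following lemma says that a Moreau envelope does not increase the error of a gradient, provided that the input is shifted by a multiple of the target.

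**Lemma 1 (Error contraction).** *For $\Psi$ and $\Phi$ as in (5), and all $u,b\in\mathbb R^n$,*
$$\|\nabla\Phi(u+b/L)-b\|\le\|\nabla\Psi(u)-b\| .$$

*Proof.* Since $u=T(u+\nabla\Psi(u)/L)$,
$$\nabla\Phi(u+b/L)-b=L\big[u-T(u+b/L)\big]=L\big[T(u+\nabla\Psi(u)/L)-T(u+b/L)\big].$$
The claim follows because $T$ is non-expansive. ∎

The target $b$ is unknown, so an estimator cannot perform this shift itself. In denoising it does not have to. Adding $x/L$ to the weak observation $\theta x+\sqrt\nu z$ gives $x+\sqrt\nu z$, which is the observation that we already have.

### B. The Stabilized Tweedie Regularizer

Given a prior, define
$$\rho_L(r)\triangleq\max_v\Big\{\theta\,\rho_{\sf TR}(v;\nu')-\frac{L-1}2\|v-r\|^2\Big\}.\tag{7}$$
By (4), the maximand is strongly concave, since $L-1>\theta$. Choosing $v=r$ shows that $\rho_L\ge0$.

**Theorem 1 (Achievability).** *The function $\rho_L$ is differentiable, and $f_L\triangleq I-\nabla\rho_L$ belongs to $\mathcal P_L$. For all $x,z\in\mathbb R^N$,*
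$$\|f_L(x+\sqrt\nu z)-x\|\le\|f_{\mathsf{mmse},\nu'}(x+\sqrt{\nu'}z)-x\| .\tag{8}$$
*In particular, $R^{\sf reg}_L(\nu)\le\mathsf{mmse}(\nu/\theta^2)$ for every prior.*

*Proof.* Define $\Psi$ by
$$\Psi(\theta v)=\theta\big[\tfrac12\|v\|^2-\rho_{\sf TR}(v;\nu')\big].$$
By (4), $\Psi$ is convex and $\nabla\Psi(\theta v)=f_{\mathsf{mmse},\nu'}(v)$. Let $\Phi$ be its envelope (5). Using $L\theta=L-1$ and expanding the squares gives
$$\|r\|^2-\theta\|v\|^2-L\|r-\theta v\|^2=-(L-1)\|v-r\|^2 .$$
Substituting $u=\theta v$ in (5) therefore yields $\frac12\|r\|^2-\Phi(r)=\rho_L(r)$. Hence $f_L=\nabla\Phi\in\mathcal P_L$.

Now apply Lemma 1 with $b=x$ and $u=\theta(x+\sqrt{\nu'}z)=\theta x+\sqrt\nu z$. Then $u+b/L=x+\sqrt\nu z$, which gives (8). The last claim follows by squaring and averaging. ∎

The proof also shows that $f_L(r)=f_{\mathsf{mmse},\nu'}(v)$, where $v$ is the unique solution of
$$(v-r)-\tfrac1L\big(v-f_{\mathsf{mmse},\nu'}(v)\big)=0 .$$
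This is the RED equation (3) with $A=I$ and the negative weight $\lambda\nu=-1/L$.

### C. Arbitrary Denoisers

We now remove the prior. The denoiser $m$ below may be discontinuous and may have a non-symmetric Jacobian, so the result covers all of the denoisers tested in [3].

**Theorem 2 (Domination on every image).** *For every denoiser $m$, every $\nu>0$, and every $L>1$, there is $f\in\mathcal P_L$ such that*
$$\mathcal E_f(x;\nu)\le\mathcal E_m(x;\nu/\theta^2)\qquad\text{for all }x\in\mathbb R^N.$$

*Proof.* Give $\mathcal P_L$ the topology of locally uniform convergence. The class is convex. It is also closed under locally uniform limits, because potentials normalized by $\Phi(0)=0$ converge along with their gradients. The map $f\mapsto\mathcal E_f(x;\nu)$ is convex, and it is continuous by dominated convergence. A bound on $\mathcal E_f(x;\nu)$ gives a bound on $\|f(0)\|$. By the Arzelà–Ascoli theorem, each set
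$$\mathcal K(x,c)\triangleq\{f\in\mathcal P_L:\mathcal E_f(x;\nu)\le c\},\qquad c<\infty,$$
is therefore compact.

Write $c(x)=\mathcal E_m(x;\nu')$. Images with $c(x)=\infty$ impose no condition. By compactness, it suffices to show that $\bigcap_{i=1}^n\mathcal K(x_i,c(x_i))$ is nonempty for any $x_1,\dots,x_n$ with finite $c(x_i)$.

Suppose that it is empty. Then the vector $(c(x_i))_i$ lies outside the set
$$\{w\in\mathbb R^n:\text{ some }f\in\mathcal P_L\text{ has }\mathcal E_f(x_i;\nu)\le w_i\text{ for all }i\}.$$
This set is nonempty and convex, and it is closed by the compactness just shown. It is also stable under increasing any coordinate. Strict separation thus gives weights $\pi_i\ge0$ with sum one for which
$$\sum_i\pi_i\,c(x_i)<\inf_{f\in\mathcal P_L}\sum_i\pi_i\,\mathcal E_f(x_i;\nu).$$
For the prior $\sum_i\pi_i\delta_{x_i}$, the left side is at least $\mathsf{mmse}(\nu')$ and the right side equals $R_L^{\sf reg}(\nu)$. This contradicts Theorem 1. ∎

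There is no conflict with the impossibility theorem of [3]. That result rules out a regularizer that *reproduces* a non-symmetric denoiser. Theorem 2 supplies one that *matches its accuracy*, given the stated increase in SNR.

### D. Convergence of RED-FP

With the denoiser $f_L$, RED has an explicit cost,
$$C(x)\triangleq\tfrac1{2\nu}\|Ax-y\|^2+\lambda\rho_L(x)\ge0,\qquad\lambda>0,$$
whose gradient is the left side of (3). The RED-FP iteration of [2] is
$$x_{k+1}=\arg\min_x\Big\{\tfrac1{2\nu}\|Ax-y\|^2+\tfrac\lambda2\|x-f_L(x_k)\|^2\Big\}.$$
A standard majorization argument, as in [3, Sec. V-C], applies even though $f_L$ may be expansive.

**Lemma 2.** *For every $A$, $y$, and $x_0$, we have $\sum_{k\ge1}\|\nabla C(x_k)\|^2\le2\lambda L\,C(x_0)$.*

*Proof.* Write $\rho_L=\frac12\|\cdot\|^2-\Phi$, and form $C_k$ from $C$ by replacing $\Phi$ with its tangent at $x_k$. Then $x_{k+1}$ minimizes $C_k$. By (6),
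$$C(x_{k+1})+\tfrac\lambda{2L}\|f_L(x_{k+1})-f_L(x_k)\|^2\le C_k(x_{k+1})\le C_k(x_k)=C(x_k).$$
Also, $\nabla C_k(x_{k+1})=0$ gives $\nabla C(x_{k+1})=\lambda(f_L(x_k)-f_L(x_{k+1}))$. Summing over $k$ proves the claim. ∎

## IV. The Price of Stability

In this section, we show that the SNR loss in Section III cannot be reduced, even by denoisers with non-symmetric Jacobians.

### A. A Converse from the RED Equilibrium

**Theorem 3 (Converse).** *Let $f$ be $L$-Lipschitz with $L\ge1$, let $\theta=1-1/L$, and let $\theta<t\le1$. There is a denoiser $m_t$ such that*
$$\mathcal E_{m_t}(x;\nu/t^2)\le\Big(\frac{1-\theta}{t-\theta}\Big)^2\mathcal E_f(x;\nu)\qquad\text{for all }x\in\mathbb R^N.$$

*Proof.* Since $L(1-t)<1$, the contraction mapping theorem gives, for each $v$, a unique solution $\hat x=m_t(v)$ of
$$\hat x=f\big(tv+(1-t)\hat x\big).\tag{9}$$
This solution depends continuously on $v$. For $v=x+\sqrt\nu z/t$, the argument of $f$ in (9) equals $x+\sqrt\nu z+(1-t)(\hat x-x)$. Hence
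$$\|\hat x-x\|\le\|f(x+\sqrt\nu z)-x\|+L(1-t)\|\hat x-x\| .$$
Rearrange using $1-L(1-t)=(t-\theta)/(1-\theta)$, then square and average. ∎

The argument of $f$ in (9) solves (3) with $A=I$, $y=v$, and $\lambda\nu=(1-t)/t$. Thus $m_t$ is RED denoising followed by one more call to $f$.

Averaging Theorem 3 over a prior gives the lower bound in (2). Together with Theorem 1, this proves (2) for both $R_L$ and $R_L^{\sf reg}$. The choice $t=1-1/(2L)$ gives the simpler form
$$\frac14\,\mathsf{mmse}\bigg(\frac{\nu}{(1-\frac1{2L})^2}\bigg)\le R_L(\nu)\le R^{\sf reg}_L(\nu)\le\mathsf{mmse}\bigg(\frac{\nu}{(1-\frac1L)^2}\bigg).$$

### B. The Exact SNR Loss

**Corollary 1.** *Let $L>1$. Both statements below also hold with $R_L^{\sf reg}$ in place of $R_L$.*

*(a) Take any sequence of priors, in any dimensions, and any numbers $a_n>0$. With $\sup\emptyset=0$, define the noise thresholds*
$$\nu_\star=\sup\{\nu:\mathsf{mmse}_n(\nu)/a_n\to0\},\qquad \nu_L=\sup\{\nu:R_{L,n}(\nu)/a_n\to0\}.$$
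*Then $\nu_L=\theta^2\nu_\star$.*

*(b) Suppose that a prior has finite support, with at least two points and minimum distance $d$. As $\nu\to0$,*
$$-\nu\ln\mathsf{mmse}(\nu)\to d^2/8\qquad\text{and}\qquad-\nu\ln R_L(\nu)\to\theta^2d^2/8 .$$

*Proof.* (a) If $\nu<\theta^2\nu_\star$, then $\mathsf{mmse}_n(\nu/\theta^2)/a_n\to0$ by monotonicity. The upper bound in (2) then gives $R_{L,n}(\nu)/a_n\to0$. Conversely, if $R_{L,n}(\nu)/a_n\to0$, the lower bound in (2) gives $\nu/t^2\le\nu_\star$ for all $t\in(\theta,1]$. Let $t\downarrow\theta$.

(b) Let $Q$ be the Gaussian tail function. Nearest-neighbor decoding and the union bound give $\mathsf{mmse}(\nu)=O\big(Q(d/(2\sqrt\nu))\big)$.

For the reverse bound, fix two support points at distance $d$. Any estimate is at least $d/2$ from one of them, and the minimum of their two likelihoods integrates to $2Q(d/(2\sqrt\nu))$. Hence $\mathsf{mmse}(\nu)\ge\frac12\pi_{\min}d^2\,Q(d/(2\sqrt\nu))$, where $\pi_{\min}$ is the smallest prior mass.

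This proves the first limit. The second follows from (2) on letting $t\downarrow\theta$. ∎

Two cases are of particular interest.

*Non-expansive residuals.* Several PnP analyses bound the Lipschitz constant of the residual $I-f$ [4], [5]. The denoisers with non-expansive residual include $\mathcal P_2$, and all of them are 2-Lipschitz. In the sense of Corollary 1, this constraint therefore costs exactly a factor of four in noise variance.

*Non-expansive denoisers.* Take the uniform prior on $\{a,-a\}\subset\mathbb R$ with $a\ge\sqrt\nu$. Theorem 3 with $L=1$ and $t=\sqrt\nu/a$ gives $R_1(\nu)\ge c\nu$, where $c>0$ is the MMSE of a random sign in unit-variance noise. Yet $\mathsf{mmse}(K\nu)\to0$ as $a\to\infty$, for every fixed $K$. No fixed SNR loss can pay for non-expansiveness.

### C. The Cost of Jacobian Symmetry

The changes of noise level in Theorems 2 and 3 can be made to cancel.

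**Corollary 2.** *Let $1\le L<L'$ and $\nu>0$. For every $L$-Lipschitz denoiser $f$, there is $\tilde f\in\mathcal P_{L'}$ such that*
$$\mathcal E_{\tilde f}(x;\nu)\le(1-L/L')^{-2}\,\mathcal E_f(x;\nu)\qquad\text{for all }x\in\mathbb R^N.$$

*Proof.* Apply Theorem 3 with $t=1-1/L'$, for which $(t-\theta)/(1-\theta)=1-L/L'$. Then apply Theorem 2 to $m_t$ with the constant $L'$. ∎

Thus doubling the Lipschitz constant buys an explicit regularizer within a factor of four in MSE. As $L'/L$ grows, the factor tends to one, uniformly over dimensions, denoisers, and images.

### D. An Example That Attains the Converse

Let $x$ be uniform on $\{ae_1,\dots,ae_N\}$, where the $e_i$ are the standard basis vectors and $a=\sqrt{2\ln N}$. Fix $L>1$, write $r=x+\sqrt\nu z$, and let $N\to\infty$. In probability, the coordinate of $r$ that carries the signal is $(1+o(1))a$, and the largest other coordinate is $(\sqrt\nu+o(1))a$.

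For $\nu<1$, the largest coordinate identifies $x$ with probability tending to one, so $\mathsf{mmse}(\nu)/a^2\to0$. For $\nu>1$, the posterior probability $p$ of the true image tends to zero in probability, because the posterior weights are proportional to $e^{ar_j/\nu}$. Then $\mathsf{mmse}(\nu)/a^2=1-\mathbb Ep\to1$.

We claim that, for $\theta^2<\nu<1$,
$$\frac{R_L(\nu)}{a^2}\to\Big(\frac{\sqrt\nu-\theta}{1-\theta}\Big)^2 .\tag{10}$$
The lower bound follows from (2) on letting $t\uparrow\sqrt\nu$.

For the upper bound, fix $0<c<L(1-\sqrt\nu)$, and let $f(r)$ be the projection of $Lr$ onto the convex hull of the points $cae_i$. This map is $L$-Lipschitz. It returns $cae_i$ whenever $Lr_i-ca\ge Lr_j$ for all $j\ne i$, so it returns $cx$ with probability tending to one. Its error never exceeds $2a$, and so its MSE is $((1-c)^2+o(1))a^2$. Letting $c\uparrow L(1-\sqrt\nu)$ proves (10).

Consequently, the factor in Theorem 3 cannot be improved at any $t\in(\theta,1)$.

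### E. Score-Matching with Lipschitz Denoisers

In the score-matching view of [3], a denoiser $f$ provides the approximation $(f(r)-r)/\nu$ to the score $(f_{\mathsf{mmse},\nu}(r)-r)/\nu$ of the noisy image. By orthogonality, the mean-squared score error is the excess MSE of $f$ divided by $\nu^2$.

Diffusion models use all noise levels above some $\nu_0>0$, and their likelihood bounds involve one half of this error integrated over $\nu$ [10]. We therefore define
$$S_L\triangleq\frac12\int_{\nu_0}^\infty\frac{R_L(\nu)-\mathsf{mmse}(\nu)}{\nu^2}\,d\nu ,$$
and define $S_L^{\sf reg}$ in the same way. Let $\mathcal I(\nu)$ be the mutual information, in nats, between $x$ and $x+\sqrt\nu z$.

**Corollary 3.** *For every prior and every $L>1$,*
$$S_L\le S_L^{\sf reg}\le\frac{2L-1}{(L-1)^2}\,\mathcal I(\nu_0).$$
*For the priors of Section IV-D and fixed $\nu_0\le\theta^2$, we have $\liminf_{N}S_L/\mathcal I(\nu_0)\ge2/(3L)$.*

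*Proof.* The I-MMSE formula [11] states that $\mathcal I(\nu_0)=\frac12\int_{\nu_0}^\infty\mathsf{mmse}(\nu)\,\nu^{-2}d\nu$. Theorem 1 and a change of variables give
$$S_L^{\sf reg}\le\theta^{-2}\mathcal I(\nu_0/\theta^2)-\mathcal I(\nu_0)\le(\theta^{-2}-1)\,\mathcal I(\nu_0),$$
which is the first claim.

In the example, $\mathcal I(\nu_0)\le\ln N=a^2/2$. By (10), Fatou's lemma, and the substitution $\nu=t^2$, the lower limit is at least
$$\int_\theta^1L^2(t-\theta)^2\,2t^{-3}\,dt\ge\frac{2}{3L}.\qquad∎$$

For large $L$, the worst-case integrated score error is thus a fraction of order $1/L$ of the mutual information.

### F. Relation to Existing Work

Without a Lipschitz constraint, it is classical that symmetry costs nothing. Admissible linear estimators of a Gaussian mean are symmetric [12], and admissible nonlinear ones are generalized Bayes rules, hence gradients [13]. Gribonval [14] showed that MMSE denoisers are proximal maps. Pritchard and Parhi [15] expressed the associated penalty as an upper Moreau envelope of the negative log-density of the noisy image, and deduced that it is 1-weakly convex. Equation (7) is an envelope of the same type, but it uses a different parameter and noise level, and it defines a different denoiser.

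Lipschitz bounds for the MMSE denoiser itself depend on the prior, for instance through the size of its support [16]. Constrained denoisers are designed and tested in [4]–[8]. To our knowledge, no earlier result compares $L$-Lipschitz denoisers with the MMSE uniformly over priors and dimensions. Equation (9) is related to the boosting scheme of Romano and Elad [17], which also strengthens the input with the current estimate.

## V. Stable Image Recovery

We now return to (1) with general $A$. When $A$ is injective, one could denoise $y$ with Theorem 2 and then apply the pseudo-inverse $A^+$. But Theorem 2 controls the error in $Ax$, and converting this to an error in $x$ can cost the squared condition number of $A$. The construction below avoids that loss.

### A. Stabilizing an Arbitrary Recovery Method

We estimate $PAx$ for an arbitrary matrix $P$. For injective $A$, the choice $P=A^+$ gives the whole image, with $\|P\|=1/\sigma_{\min}(A)$. For any $A$, a truncated pseudo-inverse gives the components of $x$ whose singular values exceed a chosen level.

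**Theorem 4 (Stable recovery).** *Let $A\in\mathbb R^{M\times N}$, $P\in\mathbb R^{J\times M}$, $\nu>0$, and $0<\epsilon\le1$. For every Borel map $m:\mathbb R^M\to\mathbb R^J$, there is a map $h$ with Lipschitz constant at most $8\|P\|/\epsilon$ such that, for all $x\in\mathbb R^N$,*
$$\mathbb E\big\|h(Ax+\sqrt\nu z)-PAx\big\|^2\le\mathbb E\big\|m\big(Ax+\sqrt{(1+\epsilon)\nu}\,z\big)-PAx\big\|^2 .\tag{11}$$

The proof splits the data into two independent parts, as in [18]. One part generates candidate estimates, and the other assigns them exponential weights. Step 3 below is the Stein-identity argument of Leung and Barron [19]; see also [20]. We retain its entropy term, which pays for a Moreau envelope taken jointly in both parts of the data. The passage from a semiconvex function to a smooth one is in the spirit of Lasry and Lions [21].

*Proof.* The case $P=0$ is trivial. By rescaling, we may assume $\nu=1$ and $\|P\|=1$. Set
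$$\delta=\frac\epsilon2,\qquad s=1+\frac1\delta,\qquad\beta=\frac1{4s},\qquad\alpha=\frac1{\sqrt{2\beta\delta}} .$$
The map $h$ will not depend on $x$. To verify (11), fix an $x$ for which its right side is finite, and write $b=PAx$ and $y=Ax+z$.

*Step 1: Splitting the data.* Draw independent $z_1\sim\mathcal N(0,I_M)$ and $z_2\sim\mathcal N(0,s(I_J-PP^\top))$, and put
$$w=y+\sqrt\delta\,z_1,\qquad r=P\big(y-z_1/\sqrt\delta\big)+z_2 .\tag{12}$$
The jointly Gaussian vectors $z+\sqrt\delta z_1$ and $z-z_1/\sqrt\delta$ are uncorrelated. Hence $r=b+\xi$, where $\xi\sim\mathcal N(0,sI_J)$ is independent of $w$.

*Step 2: A jointly convex potential.* Let $g$ have law $\gamma=\mathcal N(0,I_M)$. For $(u,\omega)\in\mathbb R^J\times\mathbb R^M$, put $c=m(\omega/\alpha+\sqrt\delta g)$ and define
$$\Psi(u,\omega)\triangleq\frac1\beta\ln\mathbb E_\gamma\exp\Big(\beta\big(u^\top c-\tfrac14\|c\|^2\big)\Big)+\|\omega\|^2 .\tag{13}$$
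Substitute $v=\omega/\alpha+\sqrt\delta g$ and use $1/(2\delta\alpha^2)=\beta$. Up to an additive constant,
$$\Psi(u,\omega)=\frac1\beta\ln\int\exp\Big(\beta u^\top m(v)+\frac{\omega^\top v}{\alpha\delta}-\frac\beta4\|m(v)\|^2-\frac{\|v\|^2}{2\delta}\Big)dv .$$
This integral is finite everywhere, because $u^\top m-\frac14\|m\|^2\le\|u\|^2$. As a log-Laplace transform, $\Psi$ is therefore smooth and convex.

Let $q$ be the law of $g$ obtained by reweighting $\gamma$ with the exponential in (13). Differentiating the last display gives
$$\nabla_u\Psi=\mathbb E_qc,\qquad\nabla_\omega\Psi=2\omega+\sqrt{2/\beta}\;\mathbb E_qg .$$
Let $D$ be the relative entropy of $q$ with respect to $\gamma$. The Gibbs variational inequality gives $D\ge k^\top\mathbb E_qg-\frac12\|k\|^2$ for every vector $k$. Thus $\|\mathbb E_qg\|^2\le2D$. With $d\triangleq c-b$, we obtain
$$\|\nabla\Psi(u,\omega)-(b,2\omega)\|^2\le\|\mathbb E_qd\|^2+\frac4\beta D .\tag{14}$$

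*Step 3: Bounding the right side of (14).* Evaluate at $u=b/2+\xi$ and $\omega=\alpha w$, and condition on $w$. Put $V(w)=\mathbb E_\gamma\|d\|^2$. The vector $w+\sqrt\delta g$ has law $\mathcal N(Ax,(1+\epsilon)I)$, so $\mathbb EV(w)$ equals the right side of (11). In particular, $V(w)$ is almost surely finite.

After terms that do not depend on $g$ are cancelled,
$$\frac{dq}{d\gamma}=\frac1Z\exp\Big(\beta\big(\xi^\top d-\tfrac14\|d\|^2\big)\Big).$$
Jensen's inequality gives $\ln Z\ge\beta\,\xi^\top\mathbb E_\gamma d-\beta V(w)/4$. Therefore
$$0\le\frac4\beta D\le4\,\xi^\top(\mathbb E_qd-\mathbb E_\gamma d)-\mathbb E_q\|d\|^2+V(w).\tag{15}$$
This shows that $\mathbb E_q\|d\|^2$ is at most a constant times $\|\xi\|^2+V(w)$, which justifies Gaussian integration by parts in $\xi$. The Jacobian of $\xi\mapsto\mathbb E_qd$ is $\beta\operatorname{Cov}_q(d)$, and $4s\beta=1$. Hence
$$4\,\mathbb E_\xi\big[\xi^\top\mathbb E_qd\big]=\mathbb E_\xi\big[\mathbb E_q\|d\|^2-\|\mathbb E_qd\|^2\big].$$
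The vector $\mathbb E_\gamma d$ does not depend on $\xi$. Averaging (15) thus gives
$$\mathbb E_\xi\Big[\|\mathbb E_qd\|^2+\frac4\beta D\Big]\le V(w).\tag{16}$$

*Step 4: The estimator.* Let $F=(F_1,F_2)$ be the gradient of the envelope (5) of $\Psi$ with $L=2$, where $F_1$ takes values in $\mathbb R^J$. With $r$ and $w$ from (12), define
$$h(y)\triangleq\mathbb E_{z_1,z_2}\,F_1(r,2\alpha w).$$
Apply Lemma 1 at the point $(b/2+\xi,\alpha w)$ with target $(b,2\alpha w)$. The shifted point is exactly $(r,2\alpha w)$. Hence $\|F_1(r,2\alpha w)-b\|^2$ is at most the left side of (14). Jensen's inequality, (14), and (16) now yield (11).

*Step 5: The Lipschitz constant.* Since $F\in\mathcal P_2$, the map $F-I$ is non-expansive. For fixed $z_1$ and $z_2$, changing $y$ by $\Delta$ changes the input of $F$ by $(P\Delta,2\alpha\Delta)$. It therefore changes $F_1$ by at most
$$\|P\Delta\|+\|(P\Delta,2\alpha\Delta)\|\le\big(1+\sqrt{1+4\alpha^2}\big)\|\Delta\| .$$
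Finally, $1+4\alpha^2=(\epsilon^2+16\epsilon+32)/\epsilon^2\le49/\epsilon^2$. Averaging over $z_1$ and $z_2$ shows that $h$ is $8/\epsilon$-Lipschitz. ∎

### B. Optimality of the Lipschitz Constant

**Lemma 3.** *Let $A$ be injective, $P=A^+$, $0<\epsilon\le1$, and $K<2\|P\|/\epsilon$. For every $B>0$, there are $\nu$ and $m$ such that no $K$-Lipschitz $h$ satisfies (11) for all $x$, even with its right side multiplied by $B$.*

*Proof.* Let $\sigma=\sigma_{\min}(A)$, and choose unit vectors $u,v$ with $Av=\sigma u$. Consider the images $\pm v$ and the method $m(y)=v\operatorname{sign}(u^\top y)$. On both images, the right side of (11) equals $4Q\big(\sigma/\sqrt{(1+\epsilon)\nu}\big)$. Its exponent, in the sense of Corollary 1(b), is $\sigma^2/(2(1+\epsilon))$.

Choose $L$ with $\max\{1,K\sigma\}<L<2/\epsilon$. Any $K$-Lipschitz $h$ yields the $L$-Lipschitz scalar denoiser
$$f(r)=\sigma\,\mathbb E\big[v^\top h\big(ru+\sqrt\nu(I-uu^\top)z\big)\big].$$
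Its MSE at $\pm\sigma$ is at most $\sigma^2$ times that of $h$ at $\pm v$. By Corollary 1(b), the best average MSE of such $h$ on $\pm v$ has exponent at most $\theta^2\sigma^2/2$. Since $\theta<1-\epsilon/2\le(1+\epsilon)^{-1/2}$, this is strictly smaller than the exponent of $m$. Taking $\nu$ small proves the claim. ∎

### C. Forward Operators with a Null Space

If $A\ne0$ has a null space, no analogue of Theorem 4 holds for the whole image. The obstruction is the one emphasized in [22]. Under the uniform prior on $\{x_0,-x_0\}$, the triangle inequality shows that a $K$-Lipschitz method has MSE at least $(\|x_0\|-K\|Ax_0\|)_+^2$. The MMSE, in contrast, is $\|x_0\|^2$ times a factor that depends only on $\|Ax_0\|^2/\nu$ and vanishes as this ratio grows. Making $Ax_0$ large and then adding a much larger null vector to $x_0$ makes the ratio of the two errors arbitrarily large.

The usual assumption of compressed sensing excludes this behavior. Let $\mathsf{mmse}_A(\nu)$ be the MMSE for estimating $x$ from (1).

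**Corollary 4.** *Suppose that the prior is supported on a set $\mathcal S$ with*
$$\mu_1\|x-x'\|\le\|A(x-x')\|\le\mu_2\|x-x'\|\qquad\text{for all }x,x'\in\mathcal S,$$
*where $\mu_1>0$. For every $L>1$, there is an $L/\mu_1$-Lipschitz recovery map with average MSE at most $(\mu_2/\mu_1)^2\,\mathsf{mmse}_A(\nu/\theta^2)$.*

*Proof.* Let $x$ and $x'$ be conditionally independent posterior samples at noise variance $\nu/\theta^2$. Theorem 1, applied to the law of $Ax$, gives an $L$-Lipschitz $f$ that estimates $Ax$ with MSE at most
$$\tfrac12\mathbb E\|A(x-x')\|^2\le\tfrac{\mu_2^2}2\,\mathbb E\|x-x'\|^2=\mu_2^2\,\mathsf{mmse}_A(\nu/\theta^2).$$
The inverse of $A$ on $A\mathcal S$ is $1/\mu_1$-Lipschitz. By Kirszbraun's theorem [23], it extends to $\mathbb R^M$ with the same constant. Compose this extension with $f$. ∎

## VI. Conclusion

Under white Gaussian noise, restricting a denoiser to Lipschitz constant $L>1$ costs at most a factor $(1-1/L)^2$ in SNR, for every prior and in every dimension. For noise thresholds and for the error exponents of finitely supported priors, it costs exactly that factor. An explicit weakly convex regularizer attains this price, and non-symmetric Jacobians cannot lower it. For injective inverse problems, a factor $1+\epsilon$ in SNR buys a Lipschitz constant of order $1/(\epsilon\sigma_{\min})$, which is the best order possible in general.

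Three questions remain. We do not know whether Corollary 2 holds with a bounded factor when $L'=L>1$. We have not shown that the stable denoisers can be represented by small networks. And, although Lemma 2 shows that the RED fixed-point error vanishes for every $A$, it does not bound the reconstruction error of the fixed points.
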